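# Signed self-normalization and optimal confidence bands for streaming least-squares

Claude

*Autonomous unpublished manuscript*

We consider the ordinary least-squares estimate in a streaming regression model with arbitrarily dependent, non-anticipative covariates and conditionally sub-Gaussian noise. We improve the confidence bound of Maillard (2016, Theorem 3.3), and its log-determinant successors, by means of a new supermartingale that combines a positive and a negative regularization. The resulting band is time-uniform, depends on the direction of the test point, and involves no explicit dimension. It excludes errors that the Laplace method excludes under no prior. For every prescribed spectrum of the Gram matrix and every direction, its width is optimal up to a universal constant. The constant tends to one when the effective rank is large compared with the logarithm of the condition number. For the best ellipsoidal radius, a large effective rank suffices.

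**Keywords:** adaptive design; confidence sequences; interpolation of Hilbert spaces; least-squares; self-normalized martingales

## 1. Introduction

**Motivation** A sequential learner chooses its covariates after seeing past noise, so its confidence intervals must be wider than those of a fixed design. We ask how much wider they must be, given the observed Gram matrix and the point at which we predict.

**Challenges** Existing bounds multiply the fixed-design standard error by a single radius, which charges every direction as much as the least explored one. The best of them come from the Laplace method, that is, from averaging exponential supermartingales over a prior. We shall see that this method does not give the right constant. To identify that constant, we also need designs that produce a large error while ending at an exactly prescribed spectrum.

**Setting** We observe $y_n=f^\star(x_n)+\xi_n$, where $f^\star=f_{\theta^\star}$, $f_\theta(x)=\langle\theta,\varphi(x)\rangle$ and $\varphi(x)\in\mathbb R^d$. For some filtration, $x_n$ is $\mathcal F_{n-1}$-measurable, $\xi_n$ is $\mathcal F_n$-measurable, and $\mathbb E[e^{u\xi_n}\mid\mathcal F_{n-1}]\le e^{u^2R^2/2}$ for all real $u$. This is the sub-Gaussian streaming regression model. We write
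$$G_n=\sum_{i\le n}\varphi(x_i)\varphi(x_i)^\top,\qquad S_n=\sum_{i\le n}\xi_i\varphi(x_i),\qquad \theta_n^\dagger=G_n^\dagger\sum_{i\le n}y_i\varphi(x_i).$$
If $\varphi(x)\in\operatorname{ran}G_n$, the error at $x$ is $\varphi(x)^\top G_n^\dagger S_n$. Scalars added to matrices stand for multiples of the identity, and $\Pi(E)$ is the orthogonal projection onto $E$.

**Previous work** The Laplace method (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011) gives, for fixed $\lambda>0$ and with probability $1-\delta$,
$$\forall n,\qquad S_n^\top(\lambda+G_n)^{-1}S_n\le R^2\big[\ln\det(1+G_n/\lambda)+2\ln(1/\delta)\big].\tag{1}$$
Maillard (2016) removed the regularization by peeling and covering. Whitehouse, Wu and Ramdas (2023) obtained a squared radius of order $\ln\ln\lambda_{\max}+d\ln(\lambda_{\max}/\lambda_{\min})$, and Chugg and Ramdas (2025) extended (1) to other tails. The closest upper bound is due to Janz (2026). For bounded increments, he makes a Bennett version of (1) uniform in $\lambda$, and deduces the asymptotic squared radius $\ln\det(G_n/\lambda_{\min})+2\ln\ln\lambda_{\min}$.

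Lower bounds go back to Lai and Wei (1982). Lattimore (2023), in continuous time, and Hu and Simchi-Levi (2026), in discrete time, show on particular instances that the log-determinant is needed. Chen et al. (2026) rule out nontrivial scale-invariant bounds when $d>1$.

**Outline and contribution** Section 2 introduces a family of normalizations containing those of (1). Section 3 states the band (Theorem 3.1), its optimality for every spectrum and direction (Theorems 3.4 and 3.5), and its strict gain over the Laplace method (Proposition 3.7). Section 4 contains the proofs. Their main new ingredients are the supermartingale of Lemma 4.1 and a conversion of contractions between Hilbert couples into adaptive designs.

## 2. Preliminary remarks regarding the normalizations

**Definition 2.1 (Normalizations)** *For $b>0$, let $\mathcal G_b$ consist of the functions*
$$g_{b,\lambda,\eta}(t)=\frac1{\lambda+t}\cdot\frac{b-t}{b-t+\eta},\qquad t\in[0,b],\quad\lambda>0,\quad\eta\ge0,$$
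*the second factor being $1$ if $\eta=0$. We write $\bar g(t)=\int_0^tg$.*

These functions are nonnegative and nonincreasing. Put $\omega_s(t)=s/(1+st)$. Then $g_{b,\lambda,0}=\omega_{1/\lambda}$, and for $\eta>0$,
$$g_{b,\lambda,\eta}=\alpha\,\omega_{1/\lambda}+(1-\alpha)\,\omega_{-1/(b+\eta)},\qquad\alpha=\frac{\lambda+b}{\lambda+b+\eta}.\tag{2}$$
The functions (2) are exactly the convex combinations of $\omega_s$ and $\omega_{s'}$, with $s>0>s'>-1/b$, that vanish at $b$. In particular,
$$\operatorname{tr}\bar g(G)=\alpha\ln\det(1+G/\lambda)+(1-\alpha)\ln\det\big(1-G/(b+\eta)\big).$$
The family is stable under scaling: $g^\vartheta(t)=g(t/\vartheta)/\vartheta$ equals $g_{\vartheta b,\vartheta\lambda,\vartheta\eta}(t)$, and its primitive is $\bar g(t/\vartheta)$.

**Definition 2.2 (Region and width)** *Let $G\ne0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. For $\ell>0$ and an integer $\nu\ge0$, set*
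$$\mathcal K_\nu(G,\ell)=\Big\{S\in\operatorname{ran}G:\ S^\top g(G)S\le\sum_{j>\nu}\bar g(\lambda_j)+2\ell\ \text{ for all }g\in\mathcal G_{\lambda_1}\Big\},$$
$$W_\nu(G,v,\ell)=\max_{S\in\mathcal K_\nu(G,\ell)}v^\top G^\dagger S.$$
*We omit the subscript when $\nu=0$.*

The region is convex, compact and symmetric. It is a neighborhood of $0$ in $\operatorname{ran}G$, because $g(t)\le1/t$. Let $r=\operatorname{tr}G/\lambda_1$ be the effective rank. Concavity of $\bar g$ gives
$$\operatorname{tr}\bar g(G)\ge r\,\bar g(\lambda_1),\qquad\text{hence}\qquad W_\nu^2\ge(1-\nu/r)\,W^2.\tag{3}$$

## 3. Ordinary least-squares on the real line

### 3.1. Mean estimates

**Theorem 3.1 (Ordinary least-squares)** *Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. Let $H_n=\max(\|G_n\|,\|G_n^\dagger\|)$ and*
$$\ell_n=\ln\frac1\delta+4\ln\Big(8+\frac2\varepsilon\ln\frac{H_n}{\varepsilon^2}\Big).$$
*With probability at least $1-\delta$, for all $n$ with $G_n\neq0$ and all $x$ with $\varphi(x)\in\operatorname{ran}G_n$,*
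$$|f^\star(x)-f_{\theta_n^\dagger}(x)|\le Re^{2\varepsilon}\,W\big(G_n,\varphi(x),\ell_n\big).$$

The bound holds in particular at any stopping time $N$. Keeping a single constraint with $\eta=0$ and applying the Cauchy–Schwarz inequality gives a closed form.

**Corollary 3.2 (Closed form)** *For $\varphi(x)\neq0$, let $\lambda_n(x)=\|\varphi(x)\|^2_{G_n^\dagger}/\|G_n^\dagger\varphi(x)\|^2$. On the same event, for the same $n,x$ and all $\tau>0$,*
$$|f^\star(x)-f_{\theta_n^\dagger}(x)|\le Re^{2\varepsilon}\|\varphi(x)\|_{G_n^\dagger}\sqrt{(1+\tau)\Big[\ln\det\Big(1+\frac{G_n}{\tau\lambda_n(x)}\Big)+2\ell_n\Big]}.$$

**Discussion** Let $\Lambda_N=\lambda_{\max}(G_N)$. Theorem 3.3 of Maillard (2016) is stated on the event $\lambda_{\min}(G_N)>0$. Its proof controls only unit vectors $p$ with $\|p\|_{G_N}^2\ge1/\Lambda_N$, and we show below that some restriction is necessary. We therefore compare on the event $\lambda_{\min}(G_N)\ge1/\Lambda_N$.

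There, in units of $R^2$, its squared radius exceeds $8d\ln\Lambda_N+6d\ln d+4\ln(1/\delta)$. In the worst direction, Corollary 3.2 gives $2d\ln\Lambda_N+2\ln(1/\delta)$, up to a factor arbitrarily close to one and a term $O(d+\ln\ln(e\Lambda_N))$.

Along the $j$-th eigenvector, $\lambda_n(x)=\lambda_j$ replaces the $\lambda_{\min}$ of the later radii. Along the first eigenvector, for instance, the log-determinant is at most $d\ln2$ when $\tau=1$, however ill-conditioned $G_n$ is. The corollary needs only uniformity of (1) in $\lambda$, as in Janz (2026). The constraints with $\eta>0$ are what make the constant exact.

### 3.2. Lower bounds

From now on $R=1$. We fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$, and $v\ne0$. We write $r=\operatorname{tr}\Lambda/\lambda_1$ and $\kappa=\lambda_1/\lambda_d$.

**Definition 3.3 (Optimal width)** *$Q(\Lambda,v,\delta)$ is the infimum of the $w$ such that every process in the model satisfies*
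$$\mathbb P\Big(\exists n,\ \exists O\text{ orthogonal}:\ G_n=O\Lambda O^\top,\ |\langle Ov,\theta_n^\dagger-\theta^\star\rangle|>w\Big)\le\delta.$$

Consider any band centered at $f_{\theta_n^\dagger}$, valid simultaneously over $n$ and over all feature vectors, whose width is a rotation-invariant function of $(G_n,\varphi(x))$. Its width is at least $Q$. The unregularized bounds recalled above all have this form.

**Theorem 3.4 (All spectra and directions)** *For $\delta\in(0,1)$, $Q(\Lambda,v,\delta)\le W(\Lambda,v,\ln(1/\delta))$. There is a universal $c_0>0$ such that, for all $d,\Lambda,v$ and $\delta\le1/5$,*
$$Q(\Lambda,v,\delta)\ge c_0\,W(\Lambda,v,\ln(1/\delta)).$$

For example, take $\Lambda=\operatorname{diag}(1,a)$ and $v=e_2$. Every $g\in\mathcal G_1$ satisfies $g(t)\ge g(a)\,a(1-t)/t$ on $[a,1]$, so $W^2\ge(\ln(1/a)-1)\|v\|^2_{\Lambda^{-1}}$. Hence no radius depending only on $d,\delta,\lambda_{\max}$ is valid on the whole event $\lambda_{\min}>0$.

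Let $z_\delta$ be the upper $\delta$-quantile of $\mathcal N(0,1)$, and let $\ell_\delta=z_\delta^2/2$.

**Theorem 3.5 (Exact constant)** *Let $k$ be the number of distinct values in $\{\lambda_1\}\cup\{\lambda_j:v_j\ne0\}$. If $2k+3<d$ and $\delta<1/2$, then*
$$W_{2k+3}(\Lambda,v,\ell_\delta)\le Q(\Lambda,v,\delta)\le W(\Lambda,v,\ln(1/\delta)).$$

The two sides differ only by the deletion of $2k+3$ eigenvalues from a trace, and by the Chernoff bound on one Gaussian tail. Both lower bounds use i.i.d. Gaussian noise and a deterministic horizon.

**Corollary 3.6 (Large effective rank)** *Let $\delta<1/2$. Let $Q^*$ and $W^*$ be the suprema of $Q$ and $W$ over $\|v\|_{\Lambda^{-1}}=1$, that is, the corresponding ellipsoidal radii. Then*
$$Q(\Lambda,v,\delta)^2\ge\Big(1-\frac5r-\sqrt{\frac{8\ln\kappa}r}\Big)W(\Lambda,v,\ell_\delta)^2,\qquad Q^*(\Lambda,\delta)^2\ge\Big(1-\frac7r\Big)W^*(\Lambda,\ell_\delta)^2.$$
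*With $W$ and $W^*$ evaluated at $\ln(1/\delta)$, and uniformly in all other parameters, $Q/W\to1$ as $r/\ln(e\kappa)\to\infty$, and $Q^*/W^*\to1$ as $r\to\infty$.*

### 3.3. A numerical illustration

With a prior $\pi$, the Laplace method excludes $(G,S)$ when $\int e^{\langle u,S\rangle-u^\top Gu/2}\pi(du)\ge1/\delta$.

**Proposition 3.7 (No prior suffices)** *Let $\Lambda=\operatorname{diag}(1,\dots,1,1/3)$, $\delta=1/d$ and $d\to\infty$. If $\ell=o(d)$, then*
$$W(\Lambda,e_d,\ell)^2\le(2.25+o(1))\,d\,\|e_d\|^2_{\Lambda^{-1}}.$$
*Let $S$ be a multiple of $e_d$ with $\|S\|^2_{\Lambda^{-1}}=2.7(d-1)$. For $d$ large, every prior fails to exclude $(O\Lambda O^\top,OS)$ for some orthogonal $O$.*

**Proof of Proposition 3.7:** Take $\lambda=\eta=L$, so that $L^2g(t)=(1-t)(1+O(1/L))$. The constraint gives $\frac23S_d^2\le\frac d2(1+O(1/L))+O(L^2\ell)$. Letting $d\to\infty$ and then $L\to\infty$ proves the first claim.

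For the second, let $\Psi(u)=\langle u,S\rangle-u^\top\Lambda u/2$, and let $\mu(\rho)$ be the mean of $e^\Psi$ on the sphere of radius $\rho$. We have $\|S\|^2=0.9(d-1)$ and $\min_{\lambda>0}(\lambda+\frac13)\ln(1+1/\lambda)=0.915\ldots$ Therefore $e^\Psi$ has mean at most $1$ under every $\mathcal N(0,I/\lambda)$.

Since $\Psi$ is concave, $\Psi(0)=0$ and $\Psi\le2d$, we have $\Psi(tu)\ge\Psi(u)-2$ for $t\in[1-1/d,1]$. The law $\mathcal N(0,\rho^2I/d)$ gives mass of order $d^{-1/2}$ to the radii in $[(1-1/d)\rho,\rho]$. Hence $\sup_\rho\mu(\rho)=O(\sqrt d)<1/\delta$. For any prior, the average of the mixture over a Haar-distributed $O$ is at most $\sup_\rho\mu(\rho)$. □

## 4. Signed self-normalized techniques for sub-Gaussian regression

We start with the inequality behind all our upper bounds. Its second step uses the Gaussian linearization of quadratic forms, as in Hsu, Kakade and Zhang (2012).

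**Lemma 4.1 (Signed self-normalization)** *Let $g$ be a finite convex combination of functions $\omega_s$ with $s>-1/b$, and assume $g(b)\ge0$. Then for all $\ell>0$,*
$$\mathbb P\big(\exists n:\ G_n\preceq b,\ \ S_n^\top g(G_n)S_n\ge\operatorname{tr}\bar g(G_n)+2\ell\big)\le e^{-\ell}.$$

**Proof of Lemma 4.1:** Let $M_g(G,S)=\exp\big(\frac12S^\top g(G)S-\frac12\operatorname{tr}\bar g(G)\big)$. Fix $G\succeq0$, $S$ and $\phi$ with $G'=G+\phi\phi^\top\preceq b$, and let $\zeta\sim\mathcal N(0,1)$.

**1. Gaussian noise** For $s>-1/b$, put $h=\phi^\top\omega_s(G)\phi$ and $\mu=\phi^\top\omega_s(G)S$. Then $1+h=\det(1+sG')/\det(1+sG)>0$. The Sherman–Morrison formula yields
$$\frac{M_{\omega_s}(G',S+\zeta\phi)}{M_{\omega_s}(G,S)}=\frac1{\sqrt{1+h}}\exp\Big(\frac{\zeta^2}2-\frac{(\zeta-\mu)^2}{2(1+h)}\Big).$$
This ratio of densities has mean one, whatever the sign of $s$. Since $M_g$ is a weighted geometric mean of the $M_{\omega_s}$, Hölder's inequality gives $\mathbb EM_g(G',S+\zeta\phi)\le M_g(G,S)$.

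**2. Sub-Gaussian noise** Each $\omega_s$ is nonincreasing on $[0,b]$ and $g(b)\ge0$, so $g(G')\succeq0$. Let $U\sim\mathcal N(0,g(G'))$ be independent of the noise. For a $1$-sub-Gaussian $\xi$,
$$\mathbb Ee^{\frac12\|S+\xi\phi\|^2_{g(G')}}=\mathbb Ee^{\langle U,S+\xi\phi\rangle}\le\mathbb Ee^{\langle U,S+\zeta\phi\rangle}=\mathbb Ee^{\frac12\|S+\zeta\phi\|^2_{g(G')}}.$$
Thus the process equal to $M_g(G_n,S_n)$ while $G_n\preceq b$, and to $0$ afterwards, is a nonnegative supermartingale starting at $1$. Ville's inequality concludes. □

The lower bounds rely on the following theorem of Ameur (2003); see also Ameur (2014, Theorem 2.1, Lemma 1.1 and Section 2.6). We state it for the couples of norms $(\|\cdot\|,\|\cdot\|_{\Gamma^{-1}})$ and $(\|\cdot\|,\|\cdot\|_{\Lambda^{-1}})$.

**Lemma 4.2 (Ameur)** *Let $\Gamma,\Lambda$ be real positive definite matrices, possibly of different sizes. Suppose that $S^\top(\lambda+\Lambda)^{-1}S\le\sigma^\top(\lambda+\Gamma)^{-1}\sigma$ for all $\lambda>0$. Then some real matrix $T$ satisfies $T\sigma=S$, $\|T\|\le1$ and $T^\top\Lambda^{-1}T\preceq\Gamma^{-1}$. The last condition is equivalent to $T\Gamma T^\top\preceq\Lambda$.*

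We need a version adapted to $\mathcal G_b$ and to the confidence level.

**Lemma 4.3 (Capped interpolation)** *Let $\Lambda=\operatorname{diag}(b,\Lambda')$ with $0\prec\Lambda'\prec b$, and let $0\prec\Gamma\prec c\le b$ and $\ell>0$. Assume that $S_1\ne0$, that $\sigma^\top(\Gamma^{-1}-1/b)\sigma>S^\top\Lambda^{-1}S$, and that*
$$S^\top g(\Lambda)S\le\sigma^\top g(\Gamma)\sigma+2\ell\qquad\text{for all }g\in\mathcal G_b.\tag{4}$$
*Then for every vector $p$ there is a matrix $T$ with $\|T\|\le1$ such that*
$$T^\top(\Lambda^{-1}-1/c)T\preceq\Gamma^{-1}-1/c,\tag{5}$$
$$\langle p,S\rangle\le\langle p,T\sigma\rangle+\sqrt{2\ell\,p^\top(\Lambda-T\Gamma T^\top)p}.\tag{6}$$

**Proof of Lemma 4.3:**

**1. Enlarging the first coordinate** Let $h(s)=S^\top\omega_s(\Lambda)S-\sigma^\top\omega_s(\Gamma)\sigma$. By (2) and (4), for $s>0>s'>-1/b$ we have $h(s)\le2\ell$ and
$$\frac{h(s')-2\ell}{|\omega_{s'}(b)|}\le\frac{2\ell-h(s)}{\omega_s(b)}.$$
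Let $\mu$ be the positive part of the supremum of the left side. Since $h(s')\le|\omega_{s'}(b)|\|\sigma\|^2$, we have $\mu\le\|\sigma\|^2$.

Replace $S_1$ by $\pm(S_1^2+\mu)^{1/2}$, with the sign of $p_1$. This does not decrease $\langle p,S\rangle$, and now $h\le2\ell$ on $(-1/b,\infty)$. Moreover $h(0)=0$, $h(s)\to-\infty$ as $s\downarrow-1/b$, and $\lim_{s\to\infty}h(s)<0$ by the assumption on $\sigma$. So $h$ has a maximizer $s_0$.

**2. A change of variables** Put $\tilde S=(1+s_0\Lambda)^{-1}S=(\tilde S_1,\tilde S')$ and $\tilde\sigma=(1+s_0\Gamma)^{-1}\sigma$. The equation $h'(s_0)=0$ reads $\|\tilde S\|=\|\tilde\sigma\|$. We have
$$(1+s_0t)^2\big(\omega_s(t)-\omega_{s_0}(t)\big)=(s-s_0)\frac{1+s_0b}{1+sb}+\frac{(s-s_0)^2}{1+sb}\cdot\frac{b-t}{1+st}.$$
For $t<b$, the last fraction equals $b\tau/(\tau+\psi(t))$, where $\tau=1/(1+sb)$ and $\psi(t)=t/(b-t)$. Hence $h\le h(s_0)$ gives, for all $\tau>0$,
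$$\tilde S'^\top(\tau+\psi(\Lambda'))^{-1}\tilde S'\le\tilde\sigma^\top(\tau+\psi(\Gamma))^{-1}\tilde\sigma.$$
Set $B=\Lambda'^{-1}-1/b\succ0$ and, for a matrix $X$,
$$D_0=1-X^\top X,\qquad D_1=\Gamma^{-1}-1/b-X^\top BX.$$
Since $1/\psi(t)=b(1/t-1/b)$, Lemma 4.2 provides $X_0$ with $X_0\tilde\sigma=\tilde S'$ and $D_0,D_1\succeq0$. If $\Lambda'$ is empty, so is $X_0$.

**3. An extremal contraction** Fix $\rho\in(0,1)$. Let $X$ maximize $\det D_1$ over the compact set defined by $X\tilde\sigma=\rho\tilde S'$ and $D_0,D_1\succeq0$. Both matrices are positive definite at $\rho X_0$, so $D_1\succ0$ at $X$. We claim that
$$\phi=D_1z\in\operatorname{ran}D_0\cap\tilde\sigma^\perp\quad\Longrightarrow\quad Xz=0.\tag{7}$$
Indeed, $X_\epsilon=X-\epsilon Xz\phi^\top$ satisfies the linear constraint. There is a constant $C$ such that, for unit vectors $a$, we have $|\langle\phi,a\rangle|\le C\|a\|_{D_0}$ and
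$$1-\|X_\epsilon a\|^2\ge\|a\|_{D_0}^2-C\epsilon\|a\|_{D_0}-C\epsilon^2.$$
So $\|X_\epsilon\|\le1+O(\epsilon^2)$, and averaging $X_\epsilon$ with $\rho X_0$, with weight $O(\epsilon^2)$ on the latter, restores feasibility. The value of $\ln\det D_1$ then changes by $2\epsilon\|Xz\|_B^2+O(\epsilon^2)$, which proves (7).

Let $u=\pm D_0\tilde\sigma/\|\tilde\sigma\|_{D_0}$, with the sign of $\tilde S_1$. Here $\|\tilde\sigma\|_{D_0}^2=\|\tilde S\|^2-\rho^2\|\tilde S'\|^2>0$. Let $T$ have first row $u^\top$, followed by the rows of $X$. Then $D=1-T^\top T=D_0-uu^\top$ is positive semidefinite, with range in $\operatorname{ran}D_0\cap\tilde\sigma^\perp$.

If $Dz=\vartheta D_1z$ with $\vartheta>0$, then $Xz=0$ by (7), so
$$z^\top D_1z\ge(1/c-1/b)\|z\|^2\ge(1/c-1/b)\,z^\top Dz.$$
Simultaneous diagonalization gives $(1/c-1/b)D\preceq D_1$, which rearranges to (5). Letting $\rho\to1$ along a subsequence, we obtain a contraction that satisfies (5) and $T\tilde\sigma=\tilde S$.

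**4. Conclusion** Since $\|\tilde S\|=\|\tilde\sigma\|$, we also have $T^\top\tilde S=\tilde\sigma$. By (5), $T^\top\Lambda^{-1}T\preceq\Gamma^{-1}$, so $\Xi=\Lambda-T\Gamma T^\top\succeq0$. Then $S-T\sigma=s_0\Xi\tilde S$ and $s_0^2\tilde S^\top\Xi\tilde S=h(s_0)\le2\ell$. The Cauchy–Schwarz inequality gives (6). □

### 4.1. Mean estimates

**Proof of Theorem 3.1:** By scaling, we take $R=1$.

**1. A peeling argument** Let $q=e^\varepsilon$. For $(i,j,l)\in\mathbb Z^3$ with largest absolute coordinate $I$, apply Lemma 4.1 to $g_{q^i,q^j,q^l}$ with $\ell=\ln(1/\delta)+4\ln(2+2I)$. The total failure probability is at most
$$\frac\delta{16}\Big(1+\sum_{I\ge1}\frac{24I^2+2}{(1+I)^4}\Big)<\delta.$$

**2. Rounding one parameter** Let $0<\alpha\le\beta$ and $u\ge0$. There are $u'\in q^{\mathbb Z}\cap[\varepsilon\alpha/q,\,q\beta/\varepsilon]$ and $c\in(0,1]$ such that
$$\frac c{u'+z}\le\frac1{u+z}\ \text{ for }z>0,\qquad\frac1{u+z}\le\frac{qc}{u'+z}\ \text{ for }z\in[\alpha,\beta].\tag{8}$$
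To see this, let $u_-$ be the last grid point not exceeding $\varepsilon\alpha$, and $u_+$ the first not below $\beta/\varepsilon$. If $u\le u_+$, round $\max(u,u_-)$ up to the grid and take $c=1$. Otherwise take $u'=u_+$ and $c=u_+/u$.

**3. Rounding the normalization** Fix $n$, let $a\le b$ be the extreme positive eigenvalues of $G_n$, and let $g\in\mathcal G_b$. Choose $\vartheta\in[q,q^2)$ with $\vartheta b\in q^{\mathbb Z}$. On $[0,b]$ we have $g\le q^2g^\vartheta$, and the primitive of $g^\vartheta$ is at most $\bar g$.

Apply (8) to the two denominators of $g^\vartheta$, with $z=t\in[a,\vartheta b]$ and $z=\vartheta b-t\in[\varepsilon b,\vartheta b]$. This gives a grid function $g'$ and $c\le1$ such that $cg'\le g^\vartheta$ on $[0,b]$ and $g^\vartheta\le q^2cg'$ on $[a,b]$. Its index satisfies $I\le3+\varepsilon^{-1}\ln(H_n/\varepsilon^2)$. Since $S_n\in\operatorname{ran}G_n$, outside the failure event of Step 1 we get
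$$S_n^\top g(G_n)S_n\le q^4c\big(\operatorname{tr}\overline{g'}(G_n)+2\ell_n\big)\le q^4\big(\operatorname{tr}\bar g(G_n)+2\ell_n\big).$$
Thus $S_n\in q^2\mathcal K(G_n,\ell_n)$. □

**Proof of the upper bound in Theorems 3.4 and 3.5:** Let $\ell=\ln(1/\delta)$ and $w>W(\Lambda,v,\ell)$. By compactness, finitely many of the constraints defining $\mathcal K(\Lambda,\ell)$ have no common solution in the half-space $\{v^\top\Lambda^{-1}S\ge w\}$. By the theorem of the alternative for convex inequalities, a convex combination $g$ of the corresponding functions satisfies $S^\top g(\Lambda)S\ge\operatorname{tr}\bar g(\Lambda)+2\ell$ on this half-space, and hence on its opposite. Apply this with $S=O^\top S_n$ and use Lemma 4.1. □

### 4.2. Lower bounds

We take $\varphi(x)=x\in\mathbb R^d$, $\theta^\star=0$ and i.i.d. $\mathcal N(0,1)$ noise. Both designs query orthogonally to vectors built from the past noise, an idea used by Lattimore (2023). They are made of two operations.

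* A *batch of weight $t$ on a subspace $E$* queries $\sqrt t\,e$ for each $e$ in an orthonormal basis of $E$. It adds $t\Pi(E)$ to the Gram matrix and $\sqrt t\,\zeta$ to the noise sum, with $\zeta$ standard Gaussian on $E$. We write $S^{(i)}$ for the noise sum after batch $i$.
* Suppose the current Gram matrix satisfies $G\preceq O\Lambda O^\top$, with $O$ determined by the past. *Completion* queries the columns of $(O\Lambda O^\top-G)^{1/2}$. It adds to the noise sum a conditionally centered Gaussian vector with covariance $O\Lambda O^\top-G$. The error in Definition 3.3 is then $\langle O\Lambda^{-1}v,S_n\rangle$.

All subspaces and bases can be chosen measurably by the Gram–Schmidt procedure.

**Proof of the lower bound in Theorem 3.5:** After a rotation within eigenspaces, $v$ is supported on a set $A\ni1$ of $k$ indices with distinct eigenvalues. Put $p=\Lambda_A^{-1}v_A$, $\nu=2k+3$, $b=\lambda_1$ and $c=\lambda_\nu$. Fix $0<z<z_\delta$, $\ell=z^2/2$ and $\rho\in(0,1)$. Fix also $S^0\in\mathcal K_\nu(\Lambda,\ell)$, supported on $A$, with $S_1^0\ne0$. The supremum of $\langle p,S_A^0\rangle$ over such points is $W_\nu(\Lambda,v,\ell)$.

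**1. Discretization** For an integer $m$, let $\Delta=c/(m+1)$, $t_i=i\Delta$ and $\Gamma=\operatorname{diag}(t_1,\dots,t_m)$. Define
$$d_i=\#\{j:j\in A\text{ or }\lambda_j\ge t_i\},\qquad n_i=d_i-2k-2,\qquad\sigma_i=\sqrt\Delta\,\mathbb E\chi_{n_i},$$
where $\chi_n$ is a chi variable with $n$ degrees of freedom. Let $N(t)=\#\{j>\nu:\lambda_j\ge t\}$. Then $n_i\ge N(t_i)+1$, and $\operatorname{Var}\chi_n\le1$ gives $\sigma_i^2\ge\Delta N(t_i)$. For $g=g_{b,\lambda,\eta}$, monotonicity yields
$$\sigma^\top g(\Gamma)\sigma\ge\int_\Delta^cgN\ge\sum_{j>\nu}\bar g(\lambda_j)-d\,\Delta\,g(0).$$

Let $\lambda_0=(1/\rho-1)\lambda_d$. If $\lambda\ge\lambda_0$, then $g(t)\ge g(0)\frac{\lambda_0}{\lambda_0+b}\frac{b-t}b$. Since $d>\nu$, for large $m$ the right side above is at least $\rho\sum_{j>\nu}\bar g(\lambda_j)$, uniformly over such $g$. Decreasing $\lambda$ below $\lambda_0$ increases $g(\Gamma)$ and multiplies $g(\Lambda_A)$ by at most $1/\rho$. Therefore $S=\rho S_A^0$ satisfies (4) with $\Lambda_A$.

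Also $\sigma^\top(\Gamma^{-1}-1/b)\sigma\ge\sum_{t_i\le\lambda_d,\,i\le m}(1/i-\Delta/b)\to\infty$. For large $m$, Lemma 4.3 thus provides a $k\times m$ matrix $T$.

**2. A dilation** On $\mathbb R^k\oplus\mathbb R^m$, let $\pi_i$ be the projection onto the first $k+i$ coordinates, and put
$$V=\begin{pmatrix}(1-TT^\top)^{1/2}\\T^\top\end{pmatrix},\qquad P=c-(0\oplus\Gamma)=\Delta\sum_{i=0}^m\pi_i\succ0,\qquad M=V^\top P^{-1}V.$$
The matrix $V$ is an isometry. The inverse of $c+V(\Lambda_A-c)V^\top$ is $1/c+V(\Lambda_A^{-1}-1/c)V^\top$, whose lower right block is at most $\Gamma^{-1}$ by (5). Equivalently, $0\oplus\Gamma\preceq c+V(\Lambda_A-c)V^\top$, that is, $P\succeq V(c-\Lambda_A)V^\top$. Conjugating by $P^{-1}VM^{-1}$ gives
$$M^{-1}\succeq c-\Lambda_A.\tag{9}$$
Let $\mathcal M=\operatorname{ran}V+\operatorname{ran}(P^{-1}V)+\mathbb R\,PVp$. Its dimension is at most $2k+1$.

**3. The design** We build a linear map $U:\mathbb R^k\oplus\mathbb R^m\to\mathbb R^d$ column by column. Its first $k$ columns are any orthonormal vectors. Let $L_0=\mathbb R^d$. For $i=1,\dots,m+1$, choose a subspace $L_i$ of dimension $d_i$ with
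$$U\pi_{i-1}\mathcal M\subset L_i\subset L_{i-1}.$$
If $i\le m$, choose $E_i\subset L_i$ of dimension $n_i$, orthogonal to $U\pi_{i-1}\mathcal M$ and to $S^{(i-1)}$. Run a batch of weight $\Delta$ on $E_i$, with noise $\zeta_i$. Let column $k+i$ of $U$ be $\zeta_i/\|\zeta_i\|$. Then $U\pi_i\mathcal M\subset L_i$, so the construction can continue.

By induction, $\|U\pi_iw\|=\|\pi_iw\|$ for all $w\in\mathcal M$. In particular $U$ is isometric on $\mathcal M$, and $J=UV$ is an isometry into $L_{m+1}$. The same induction, using $\zeta_i\perp S^{(i-1)}$, gives
$$\langle Jp,S^{(m)}\rangle=\sqrt\Delta\sum_{i=1}^m(T^\top p)_i\|\zeta_i\|.\tag{10}$$
The $\|\zeta_i\|$ are independent chi variables. Hence (10) has mean $\langle p,T\sigma\rangle$ and variance at most $\Delta\|p\|^2$.

**4. The Gram matrix** Choose an orthogonal $O$ whose columns indexed by $A$ are those of $J$, and such that $L_i=\operatorname{span}\{Oe_j:j\in A\text{ or }\lambda_j\ge t_i\}$. Let $\Sigma=\Delta\sum_{i=1}^{m+1}\Pi(L_i)$. Then $O^\top\Sigma O$ is diagonal, with entries equal to $c$ on $A$ and at most $\lambda_j$ elsewhere.

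The Gram matrix $G$ of the batches satisfies $G\preceq\Sigma-\Delta\sum_{i=0}^m\Pi(U\pi_i\mathcal M)$. For $x\in\mathbb R^d$ and $w\in\mathcal M$, we have $\|\Pi(U\pi_i\mathcal M)x\|^2\ge2\langle x,U\pi_iw\rangle-\|\pi_iw\|^2$. Summing over $i$,
$$x^\top Gx\le x^\top\Sigma x-2\langle x,UPw\rangle+w^\top Pw.$$
First take $w=P^{-1}VM^{-1}a$ with $a=J^\top x$. By (9),
$$x^\top Gx\le x^\top\Sigma x-a^\top M^{-1}a\le x^\top O\Lambda O^\top x,$$
so completion is possible. Next take $x=Jp$ and $w=Vp$, which gives
$$(Jp)^\top G\,Jp\le c\|p\|^2-w^\top Pw=p^\top T\Gamma T^\top p.$$

**5. Completion** Since $O\Lambda^{-1}v=Jp$, the final error is (10) plus a conditionally centered Gaussian variable of variance at least $p^\top(\Lambda_A-T\Gamma T^\top)p$. By (6) and Chebyshev's inequality, the error is at least $\rho\langle p,S_A^0\rangle-\Delta^{1/4}$ with probability at least
$$(1-\sqrt\Delta\,\|p\|^2)\,\mathbb P(\mathcal N(0,1)\ge z).$$
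This exceeds $\delta$ for large $m$. Letting $m\to\infty$, then $\rho\to1$, and optimizing over $S^0$, we get $Q\ge W_\nu(\Lambda,v,z^2/2)\ge(z/z_\delta)W_\nu(\Lambda,v,\ell_\delta)$. Finally let $z\to z_\delta$. □

The previous design gives up a few eigenvalues. The next one gives up a constant factor instead.

**Proof of the lower bound in Theorem 3.4:** Let $\ell=\ln(1/\delta)>1$, and let $S$ attain $W=W(\Lambda,v,\ell)$. For a set $A$ of indices, put
$$F_A(\lambda)=\sum_{j\in A}\frac{S_j^2}{\lambda+\lambda_j},\qquad\gamma_A(\lambda)=\sum_{j\in A}\ln(1+\lambda_j/\lambda),\qquad\gamma=\gamma_{\{1,\dots,d\}}.$$
The constraints with $\eta=0$ give $F_A\le\gamma+2\ell$.

**1. Splitting the coordinates** A fixed design gives $Q\ge z_{\delta/2}\|v\|_{\Lambda^{-1}}$, and $z_{\delta/2}/\sqrt\ell$ is bounded away from zero for $\delta\le1/5$. The indices with $\gamma(\lambda_j)\le2\ell$ satisfy $\sum S_j^2/\lambda_j\le8\ell$, as one sees by taking for $\lambda$ the smallest of their eigenvalues. Their contribution to $W$ is therefore at most a universal multiple of $Q$.

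Split the remaining indices by parity. It suffices to prove $Q\ge\langle p,S_A\rangle/624$ for each nonempty class $A$, where $p=\Lambda_A^{-1}v_A$.

Let $\mu=\max_{j\in A}\lambda_j$. For $\lambda\le\mu$ we have $F_A(\lambda)\le2\gamma(\lambda)$. For $\lambda>\mu$, since $\lambda\gamma(\lambda)$ increases,
$$F_A(\lambda)\le2\mu F_A(\mu)/\lambda\le4\gamma(\lambda).$$
Let $B$ be the complement of $A$. Each $j\in A\setminus\{1\}$ has $j-1\in B$, so $\gamma_{A\setminus\{1\}}\le\gamma_B$. If $1\in A$, then $r\ge\gamma(\lambda_1)>2$, and (3) gives $\gamma_{\{1\}}\le\gamma/2$. In both cases $\gamma\le4\gamma_B$, so $F_A\le16\gamma_B$.

**2. Interpolation** Let $t_i=4^{i-1}\lambda_d$, $n_i=\#\{j\in B:\lambda_j\ge t_i\}$ and $\sigma_i=\sqrt{n_it_i}$. Let $m$ be the last index with $n_m\ge1$, and let $\Gamma=\operatorname{diag}(t_1,\dots,t_m)$. For $\lambda\ge\lambda_d$,
$$\gamma_B(\lambda)\le\frac{n_1t_1}\lambda+\sum_i\frac{3n_it_i}{\lambda+t_i}\le5\,\sigma^\top(\lambda+\Gamma)^{-1}\sigma.$$
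Since $F_A\le2F_A(\lambda_d)$ everywhere, we get $F_A(\lambda)\le160\,\sigma^\top(\lambda+\Gamma)^{-1}\sigma$ for all $\lambda>0$. Lemma 4.2 gives a contraction $T$, with columns $T_i$, such that $T\sigma=S_A/13$ and $T\Gamma T^\top\preceq\Lambda_A$. Put $\beta_i=\langle T_i,p\rangle$.

**3. The design** Start from $J_0:\mathbb R^A\to\mathbb R^d$ with $J_0^\top J_0=1-TT^\top$. At stage $i=1,\dots,m$, do the following.

* Choose $E_i$ of dimension $n_i$, orthogonal to $\operatorname{ran}J_{i-1}$ and to $Z_1,\dots,Z_{i-1}$. Run a batch of weight $t_i/9$ on it.
* Let $u_i$ maximize $\beta_i\langle u,S^{(i)}\rangle$ over unit vectors $u\in E_i$, and set $J_i=J_{i-1}+u_iT_i^\top$.
* Choose a subspace $Z_i$ of dimension $n_i-n_{i+1}$, orthogonal to $\operatorname{ran}J_i$ and to $Z_1,\dots,Z_{i-1}$.

These choices are possible because $d-|A|-(n_1-n_i)=n_i$. Since $J_i^\top J_i=J_{i-1}^\top J_{i-1}+T_iT_i^\top$, the map $J=J_m$ is an isometry. Its range is orthogonal to every $Z_i$. Let $O$ agree with $J$ on $\mathbb R^A$, and map $\{e_j:j\in B,\ t_i\le\lambda_j<t_{i+1}\}$ to an orthonormal basis of $Z_i$.

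**4. The Gram matrix** Write $x=Ja+\sum_lx_l$ with $x_l\in Z_l$. Then
$$\sqrt{t_i}\,\|\Pi(E_i)x\|\le\sum_{l\ge i}2^{i-l}\sqrt{t_l}\,\big(|\langle T_l,a\rangle|+\|x_l\|\big).$$
Young's convolution inequality gives
$$x^\top Gx\le\frac89\Big(a^\top T\Gamma T^\top a+\sum_lt_l\|x_l\|^2\Big)\le x^\top O\Lambda O^\top x.$$

**5. The error** Batch $i$ is orthogonal to $J_{i-1}p$, so
$$\langle Jp,S^{(m)}\rangle=\sum_i|\beta_i|\,\|\Pi(E_i)S^{(i)}\|.$$
Shifting a centered Gaussian vector does not increase the probability of a centered ball (Anderson's inequality). Hence
$$\mathbb P\big(\|\Pi(E_i)S^{(i)}\|<\sigma_i/24\big)\le\mathbb P(\chi^2_{n_i}\le n_i/64)\le(e/64)^{n_i/2}\le1/4.$$
By Markov's inequality, with probability at least $1/2$ the stages where this event occurs carry at most half of $\sum_i|\beta_i|\sigma_i$. In that case $\langle Jp,S^{(m)}\rangle\ge\langle p,T\sigma\rangle/48=\langle p,S_A\rangle/624$.

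Changing the sign of the columns of $O$ indexed by $B$ if needed, we have $\langle O\Lambda^{-1}v,S^{(m)}\rangle\ge\langle Jp,S^{(m)}\rangle$. Completion adds a nonnegative term with conditional probability at least $1/2$. The overall probability is at least $1/4>\delta$. □

**Proof of Corollary 3.6:**

**1. General directions** For $\vartheta=e^\epsilon>1$, let $\lambda_j'$ be the largest element of $\lambda_1\vartheta^{\mathbb Z}$ strictly below $\lambda_j$. Then $\lambda_j/\vartheta\le\lambda_j'<\lambda_j$ and $\lambda_1'=\lambda_1/\vartheta$. The resulting matrix $\Lambda'$ has effective rank at least $r$, and at most $1+\epsilon^{-1}\ln\kappa$ distinct eigenvalues. Using $g^\vartheta\in\mathcal G_{\lambda_1}$ for each $g\in\mathcal G_{\lambda_1'}$ shows that $\mathcal K(\Lambda,\ell)\subset\sqrt\vartheta\,\mathcal K(\Lambda',\ell)$.

Run the design of Theorem 3.5 for $(\Lambda',\Lambda'\Lambda^{-1}v)$, but complete to $O\Lambda O^\top$. This only increases the variance in its last step. With (3), we get
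$$Q^2\ge e^{-\epsilon}\Big(1-\frac{5+2\epsilon^{-1}\ln\kappa}r\Big)W(\Lambda,v,\ell_\delta)^2.$$
Take $\epsilon=\sqrt{2\ln\kappa/r}$, or let $\epsilon\to0$ if $\kappa=1$.

**2. The radius** We have $W^{*2}=\max_{S\in\mathcal K}\sum_jS_j^2/\lambda_j$. By (2), $t\mapsto tg(t)$ is concave. Splitting each mass $S_j^2/\lambda_j$ between $\lambda_1$ and $\lambda_d$, with barycenter $\lambda_j$, therefore preserves feasibility. So $W^*$ is attained at a direction with $k\le2$, and we conclude by Theorem 3.5 and (3).

**3. The confidence level** Fix $\epsilon\in(0,1]$. Since $\ell_\delta\sim\ln(1/\delta)$ as $\delta\to0$, we have $\ln(1/\delta)\le(1+\epsilon)\ell_\delta+C_\epsilon$ on $(0,1/2)$. If $\lambda,\eta\le\lambda_1/\epsilon$, then (3) gives $\operatorname{tr}\bar g(\Lambda)\ge r\epsilon^2/8$. For $r\ge16C_\epsilon/\epsilon^3$, it follows that
$$\operatorname{tr}\bar g(\Lambda)+2\ln(1/\delta)\le(1+\epsilon)\big(\operatorname{tr}\bar g(\Lambda)+2\ell_\delta\big).$$
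For a general $g$, truncating $\lambda$ and $\eta$ at $\lambda_1/\epsilon$ gives $g'$ and $c\le1$ with $cg'\le g\le(1+\epsilon)^2cg'$. Hence $\mathcal K(\Lambda,\ln(1/\delta))\subset(1+\epsilon)^{3/2}\mathcal K(\Lambda,\ell_\delta)$, and both limits follow. □

## 5. Discussion

We have determined the worst-case error of streaming least-squares as a function of the Gram spectrum and of the test direction. The answer holds up to a universal constant in general, and with asymptotically exact constant in the regimes of Corollary 3.6. Reaching that constant required negative regularizations, which are invalid on their own under sub-Gaussian noise but valid in the combinations of Lemma 4.1.

Three questions are not settled here. We do not identify the exact constant for all spectra of bounded effective rank. We have not optimized the coefficient of the iterated logarithm in $\ell_n$, which is the price of not knowing the spectrum in advance. Finally, the lower bounds concern simultaneous bands centered at the least-squares estimate and computed from $G_n$, so they do not constrain procedures that use the order of the observations.
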